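# The Memory Threshold of Finite-Sum Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods for bilevel problems with $m$ outer and $n$ inner samples differ widely in space. SABA keeps $\mathcal O((m+n)(d+p))$ numbers and SBO-LSVRG keeps $\mathcal O(d+p)$, where $d$ and $p$ are the outer and inner dimensions. We determine how much an arbitrary randomized algorithm can gain from memory. Let $\kappa$ be the inner condition number, let $d=p$ and $n\ge\kappa^4$, and let the accuracy $\epsilon$ be a small inverse polynomial in $p$. The optimal number of inner oracle calls is $\tilde\Theta(\sqrt n\,\kappa^4/\epsilon)$ for every memory size from $\tilde{\mathcal O}(p)$ to $cp^2$ bits. It is $\tilde\Theta(\sqrt n\,\kappa^3/\epsilon)$ for every size from $\tilde{\mathcal O}(p^2)$ bits upward. The optimal number of outer calls is $\tilde\Theta(\sqrt m\,\kappa^2/\epsilon)$ throughout. So there is exactly one memory threshold, and it lies at the size of the inner Hessian. For quadratic inner problems, crossing it reduces the inner cost from order $1/\epsilon$ to a quantity independent of $\epsilon$.

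## 1 Introduction

Hyperparameter selection and data cleaning lead to the finite-sum bilevel problem

$$\min_{x\in\mathbb R^d}\Phi(x)=F(y^\star(x),x),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^p}G(y,x),\tag{StoBO}$$

with $F=\frac1m\sum_jF_j$ and $G=\frac1n\sum_iG_i$. A point is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

SABA (Dagréou et al., 2022) reduces variance with a table that has one entry per sample. SBO-LSVRG (Anonymous, n.d.) reaches the same rate with a constant number of vectors. Later methods improved the rate without enlarging the memory (Dagréou et al., 2024; Chu et al., 2024; Ying et al., 2026). These results compare particular algorithms. They leave open whether *every* fast method can be matched in small space, and whether a table that grows with $m$ and $n$ is ever needed. In the large-sample regime, we show that both answers are no.

**Table 1:** Oracle calls and space for StoBO, with $N=m+n$. Only leading terms are shown.

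| Result | Outer calls | Inner calls | Space |
|---|---|---|---|
| SABA$^{(a)}$ | $\mathcal O(N^{2/3}/\epsilon)$ | $\mathcal O(N^{2/3}/\epsilon)$ | $\mathcal O(N(d+p))$ numbers |
| SBO-LSVRG$^{(a)}$ | $\mathcal O(N^{2/3}/\epsilon)$ | $\mathcal O(N^{2/3}/\epsilon)$ | $\mathcal O(d+p)$ numbers |
| Ying et al. (2026) | $\mathcal O(\sqrt N\kappa^4/\epsilon)$ | $\mathcal O(\sqrt N\kappa^4/\epsilon)$ | $\mathcal O(d+p)$ numbers |
| **This paper**$^{(b)}$ | $\tilde\Theta(\sqrt m\kappa^2/\epsilon)$ | $\tilde\Theta(\sqrt n\kappa^4/\epsilon)$ | $\tilde{\mathcal O}(p)$ to $cp^2$ bits |
| **This paper**$^{(b)}$ | $\tilde\Theta(\sqrt m\kappa^2/\epsilon)$ | $\tilde\Theta(\sqrt n\kappa^3/\epsilon)$ | $\tilde{\mathcal O}(p^2)$ bits or more |

$^{(a)}$ Powers of $\kappa$ are suppressed. $^{(b)}$ Optimal over all randomized algorithms, under the conditions of Corollary 1.

**Contributions.**

- a) We prove a tight lower bound for algorithms with at most $cp^2$ bits. They may choose their samples, revisit them, and compute without limit between calls. The memory bound loses no factor of $m$, $n$ or $\kappa$.
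- b) We give a method with $\tilde{\mathcal O}(d+p^2)$ bits that beats this lower bound, and the rate of Ying et al., by a factor $\kappa$.
- c) We prove that further memory gains nothing, and that memory never reduces the outer cost.
- d) For quadratic inner problems, we extend the lower bound to federated clients that may compute any function of their data.

## 2 Preliminary

### 2.1 Assumptions

**Assumption 1 (Convexity)** *The average $G(\cdot,x)$ is $\mu$-strongly convex for every $x$.*

**Assumption 2 (Smoothness)** *For all $i,j$, the maps $\nabla F_j$, $\nabla G_i$ and $\nabla^2G_i$ are Lipschitz in $(y,x)$, with constants $L_F$, $L_G$ and $L_H$.*

**Assumption 3 (Bounds)** *$\|\nabla_yF(y^\star(x),x)\|\le C_F$ for all $x$, and $\Phi(0)-\inf\Phi\le\Delta$.*

The analyses of SABA and SBO-LSVRG also bound one more derivative of $F$ and $G$. We do not fix such bounds. Write

$$\kappa=L_G/\mu,\qquad L_v=L_HC_F/\mu,\qquad L_\Phi=\kappa^2(L_F+L_v),\qquad D=\min\{d,p\}.$$

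The *normalized class* has $L_F=L_G=L_H=C_F=\Delta=1$, so that $L_\Phi\asymp\kappa^3$.

An *outer call* returns the value and gradient of a chosen $F_j$ at a chosen point. An *inner call* returns the value, the gradient and one Hessian-vector product of a chosen $G_i$. Answers are exact.

**Definition 1** *An $S$-bit algorithm keeps a state in $\{0,1\}^S$ between calls. Its next query, or its output, is any measurable function of the state. Its next state is any measurable function of the state and the answer. Both functions may also use the step number and an unlimited read-only random string.*

This is the type of model used by Marsden et al. (2022). An algorithm with *unlimited memory* keeps its whole history. The notation $\tilde{\mathcal O}$ hides logarithms of the problem parameters and of the component gradient norms at the origin.

### 2.2 Useful Lemmas

Fix a snapshot $\bar x$ and let $\bar\zeta=(y^\star(\bar x),\bar x)$. Define

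$$A=\nabla^2_{yy}G(\bar\zeta),\qquad A'=\nabla^2_{yx}G(\bar\zeta),\qquad \bar v=-A^{-1}\nabla_yF(\bar\zeta),$$

$$J\xi=(-A^{-1}A'\xi,\ \xi),\qquad \mathcal L=F+\langle\bar v,\nabla_yG\rangle.$$

The *frozen hypergradient* is

$$\bar g(x)=J^\top\nabla\mathcal L\big(\bar\zeta+J(x-\bar x)\big).\tag{1}$$

**Lemma 1** *$\|\nabla\Phi(x)-\bar g(x)\|\le12L_\Phi(\kappa L_H/\mu)\|x-\bar x\|^2$. Moreover, $\nabla\Phi$ is $4L_\Phi$-Lipschitz.*

Call an $L$-Lipschitz map $\mathcal A$ *$(L;K,K')$-estimable* if, for any $u,u'$ and $\eta\in(0,1]$, the increment $\mathcal A(u)-\mathcal A(u')$ can be computed to error $\eta L\|u-u'\|$ with high probability, using $\tilde{\mathcal O}(\min\{K/\eta^2,K'\})$ calls and $\tilde{\mathcal O}(1)$ stored vectors.

**Lemma 2** *Let $\mathcal A$ be $(L;K,K')$-estimable. Let $u^0,\dots,u^T$ arrive adaptively, with $\|u^t-u^{t-1}\|\le\tau$. For fixed $c\in(0,1]$ and any $\lambda\ge1$, one can maintain $\mathcal A(u^t)-\mathcal A(u^0)$ to error $c\lambda L\tau$ with high probability. This takes $\tilde{\mathcal O}(T\sqrt{KK'}/\lambda)$ calls and $\tilde{\mathcal O}(1)$ stored vectors.*

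## 3 Complexity Analysis

### 3.1 The Method

Algorithm 1 takes normalized steps along (1). Each map appearing in (1) is tracked with Lemma 2. The *small* version applies $A^{-1}$ by sampling. The *large* version stores $A$ at each snapshot.

**Algorithm 1** Frozen hypergradient descent

> Set $x^0=0$, $\tau=\sqrt\epsilon/(8L_\Phi)$ and $\delta=\big(\mu\sqrt\epsilon/(96\kappa L_HL_\Phi)\big)^{1/2}$. For $t=0,1,\dots$:
>
> 1. If $t$ is a multiple of $\lceil\delta/\tau\rceil$, take the snapshot $\bar x=x^t$. When $L_H=0$, do this only at $t=0$.
> 2. Update the trackers to get $\hat g^t$ with $\|\hat g^t-\bar g(x^t)\|\le\sqrt\epsilon/8$.
> 3. If $\|\hat g^t\|\le3\sqrt\epsilon/4$, return $x^t$. Otherwise set $x^{t+1}=x^t-\tau\hat g^t/\|\hat g^t\|$.

### 3.2 Upper and Lower Bounds

**Theorem 1 (Upper bounds)** *Let Assumptions 1–3 hold, and put $\mathcal E=1+\Delta(\kappa L_HL_\Phi/\mu)^{1/2}\epsilon^{-3/4}$. With probability at least $3/4$, Algorithm 1 returns an $\epsilon$-stationary point after $\tilde{\mathcal O}(\sqrt m\,\kappa^2L_F\Delta/\epsilon+m\mathcal E)$ outer calls.*

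*(a) If $n\ge\kappa^2$, the small version uses $\tilde{\mathcal O}(d+p)$ bits and $\tilde{\mathcal O}(\sqrt n\,\kappa L_\Phi\Delta/\epsilon+n\kappa\mathcal E)$ inner calls.*

*(b) The large version uses $\tilde{\mathcal O}(d+p^2)$ bits and $\tilde{\mathcal O}(\sqrt n\,L_\Phi\Delta/\epsilon+n(\kappa+p)\mathcal E)$ inner calls.*

For the lower bounds, fix any $\beta\ge1$. Constants $c,C,C_*>0$ depend only on $\beta$. We assume

$$\kappa\ge12,\qquad C_F^2\ge L_F\Delta,\qquad C_*(m+n)\le L_F\Delta/\epsilon,\qquad L_\Phi\Delta/\epsilon\le D^\beta.\tag{2}$$

The dimension may therefore be as small as any fixed power of $L_\Phi\Delta/\epsilon$.

We say that a class of algorithms *needs* $Q$ inner calls if every member that makes at most $Q$ inner calls, and at most $\exp(D^{1/4})$ calls in total, fails with probability above $1/2$ on some instance satisfying Assumptions 1–3. Outer calls are treated in the same way.

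**Theorem 2 (Below the threshold)** *Under (2), algorithms with $S\le cD^2$ bits need*

$$c\,\min\{\sqrt n\,\kappa L_\Phi,\ n\kappa^2L_F\}\,\Delta/\epsilon$$

*inner calls. If $D\ge CL_\Phi\Delta/\epsilon$, the same holds with unlimited memory.*

The last sentence shows that some dependence on the dimension in Theorem 1(b) is unavoidable.

**Theorem 3 (Above the threshold)** *Under (2), algorithms with unlimited memory need*

*(a) $c\sqrt m\,\kappa^2L_F\Delta/\epsilon$ outer calls;*

*(b) $c\min\{\sqrt n\,L_\Phi,\ n\kappa^2L_F\}\Delta/\epsilon$ inner calls, provided $L_v\ge L_F$.*

**Corollary 1 (The threshold)** *Consider the normalized class with $d=p=D$ large, $\kappa\ge12$, $n\ge\kappa^4$ and $((m+n)\kappa D^2)^2\le1/\epsilon\le D^\beta$. The optimal number of inner calls for $S$-bit algorithms is*

$$\begin{cases}\tilde\Theta(\sqrt n\,\kappa^4/\epsilon)&\text{if }D\log^CD\le S\le cD^2,\\[2pt] \tilde\Theta(\sqrt n\,\kappa^3/\epsilon)&\text{if }S\ge D^2\log^CD.\end{cases}$$

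*In both ranges the optimal number of outer calls is $\tilde\Theta(\sqrt m\,\kappa^2/\epsilon)$, and one algorithm attains both optima.*

The gap is much wider when the $G_i$ are quadratic, as in ridge regression. It also persists in a federated model. There, client $i$ holds $G_i$ and keeps no state. The server has oracle access to $F$ and may ask any client for any one-bit function of its data. Longer messages are sequences of such requests.

**Corollary 2 (Quadratic and federated problems)** *Let $L_H=0$ and $n\ge\kappa^2$, and assume (2). Algorithms with $S\le cD^2$ bits need $c\sqrt n\,\kappa^3L_F\Delta/\epsilon$ inner calls. A server with this much memory needs $cD\sqrt n\,\kappa^3L_F\Delta/\epsilon$ bits from its clients. With $\tilde{\mathcal O}(p(d+p))$ bits of memory, $np$ inner calls suffice.*

## 4 Related Works

**Bilevel complexity.** SRBA (Dagréou et al., 2024) and SPABA (Chu et al., 2024) reach the order $\sqrt N/\epsilon$. Ying et al. (2026) obtain the factor $\kappa^4$, so the leading inner term of Theorem 1(a) is already known. Zhou and Niu (2026) obtain $\kappa^{7/2}$ when every $G_i$ is strongly convex, and they ask for the sharp joint dependence on $N$ and $\kappa$. Theorem 1(b) improves both rates at high accuracy.

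Dagréou et al. (2024) prove an $\Omega(\sqrt m/\epsilon)$ lower bound for a class of linear algorithms. Chen, Ji and Zhang (2026) prove $\Omega(\kappa^{5/2}/\epsilon)$ for deterministic ones. Like them, we use the inner problem to magnify $x$. Peng et al. (2026) prove the single-level bound $\Omega(\sqrt N/\epsilon)$ under individual smoothness by spreading a weak signal over all components. Theorem 3 builds on that idea. None of these bounds involves memory.

**Memory and queries.** Superlinear memory bounds are known for nonsmooth convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). Cutting a run into intervals and guessing the state at the start of each goes back to Borodin and Cook (1982). Our hard function nests chains in the style of Carmon et al. (2020). Multiscale constructions also appear in Blanchard (2024) and in recent fixed-dimension bounds for stationary points (arXiv:2612.42959; see also arXiv:2612.39689).

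**Algorithmic tools.** Algorithm 1 combines normalized steps (Fang et al., 2018), nested reference points (Zhou et al., 2018) and lazily updated Hessians (Doikov et al., 2023).

## 5 Future Work

Our bounds do not match in the normalized class when $n<\kappa^4$, and they do not locate the threshold when $p\gg d$. They also leave a polylogarithmic window around $D^2$. Finally, the instance in Theorem 2 has nonconvex components $G_i$, as Assumption 1 permits. With strongly convex components, the bound of Zhou and Niu shows that the gain from memory is smaller.

## 6 Conclusion

For large samples and high accuracy, a method that stores a few vectors is as good as any method that stores a small fraction of the inner Hessian. Storing that Hessian saves one power of $\kappa$ in inner calls. Per-sample tables save nothing further.

## A Overview of the Lower Bounds

The hard function is organized as a tree whose leaves may far outnumber the dimension. Each leaf $t$ has a target $w_t$, and a stationary point can be found only after querying near many targets.

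In Theorem 2, $w_t=M^\top u_t$, where $M$ is a block of the inner Hessian spread over all $n$ components. An algorithm that stores $M$ gets every target for free. One that cannot store it pays about $n$ calls per target. The outer function contains the targets and could serve as external memory. We prevent this by showing it only rounded targets, which it reveals only to queries that are already close.

In Theorem 3 the targets are independent, so storage does not help.

## B Basic Facts

**(B1)** A $q\times q$ matrix, or a vector in $\mathbb R^q$, with independent $\mathcal N(0,1/q)$ entries has norm at most $3$, except with probability $e^{-q/2}$ (Davidson and Szarek, 2001).

**(B2)** Suppose independent vectors $Z_i\sim\mathcal N(0,I/q)$ are observed through adaptively chosen linear measurements, each of a single $Z_i$. Given the answers, they remain independent and Gaussian. The covariance of $Z_i$ is $(I-\Pi_i)/q$, where $\Pi_i$ projects onto its measured directions.

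**(B3)** A ball of radius $\sqrt u$ in $\mathbb R^h$ has volume at most $(2\pi eu/h)^{h/2}$.

**(B4)** Let $\mathsf m(X)$ be the essential supremum of the density of $X$. Independent random vectors in $\mathbb R^h$ satisfy $\mathsf m(\sum_iX_i)^{-2/h}\ge e^{-1}\sum_i\mathsf m(X_i)^{-2/h}$ (Bobkov and Chistyakov, 2014).

**(B5)** Suppose an estimator has mean squared error at most $u^2/100$. Among $k$ independent copies, select one within $2u/3$ of a majority. By the Chebyshev and Hoeffding inequalities, except with probability $e^{-\Omega(k)}$, such a copy exists and has error at most $u$.

## C Missing Proofs

### C.1 Proof of Theorem 1

**STEP 1: Proof of Lemma 1.** Let $\zeta(x)=(y^\star(x),x)$, with Jacobian $J(x)$, and let $h=\|x-\bar x\|$. Then $\|J(x)\|\le2\kappa$ and $J(\bar x)=J$.

Let $\mathcal H(x)$ consist of the $y$-rows of $\nabla^2G(\zeta(x))$. Differentiating $\nabla_yG(\zeta(x))=0$ gives $\mathcal H(x)J(x)=0$. Hence

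$$\mathcal H(\bar x)(J(x)-J)=(\mathcal H(\bar x)-\mathcal H(x))J(x).$$

The $x$-rows of $J(x)-J$ vanish, so the left side is $A$ times its $y$-rows. Therefore

$$\|J(x)-J\|\le4\kappa^2L_Hh/\mu,\qquad\|\zeta(x)-\bar\zeta-J(x-\bar x)\|\le2\kappa^2L_Hh^2/\mu.$$

Since $\Phi=\mathcal L\circ\zeta$, we have $\nabla\Phi(x)=J(x)^\top\nabla\mathcal L(\zeta(x))$. The map $\nabla\mathcal L$ is $(L_F+L_v)$-Lipschitz and $\nabla_y\mathcal L(\bar\zeta)=0$. Thus $\|\nabla_y\mathcal L(\zeta(x))\|\le2\kappa(L_F+L_v)h$.

Replacing $J(x)$ by $J$ costs at most $8L_\Phi\kappa L_Hh^2/\mu$. Linearizing $\zeta(x)$ then costs at most $4L_\Phi\kappa L_Hh^2/\mu$. This proves the first claim. It also gives $\|\nabla\Phi(x)-\nabla\Phi(\bar x)\|\le4L_\Phi h+\mathcal O(h^2)$ uniformly in $\bar x$, which proves the second. ∎

**STEP 2: Proof of Lemma 2.** First let $\lambda=1$. At time $t$, let $2^j$ be the largest power of two dividing $t$. Estimate $\mathcal A(u^t)-\mathcal A(u^{t-2^j})$ with $\eta=c2^{-j}/(1+\log_2T)$, and add the estimate stored for time $t-2^j$.

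Each output sums at most $1+\log_2T$ increments, so its error is at most $cL\tau$. Only the times given by binary prefixes of $t$ are stored. Level $j$ is used at most $T/2^j$ times, at total cost

$$\tilde{\mathcal O}\big(T\min\{K2^j,K'2^{-j}\}\big)\le\tilde{\mathcal O}(T\sqrt{KK'}).$$

For general $\lambda$, apply this with constant $c/2$ to every $\lceil c\lambda/2\rceil$-th point, and reuse the last output in between. ∎

**STEP 3: The maps in (1) are estimable.** Use either a minibatch with (B5) or a full pass. This shows that:

- $A'$ and $A'^\top$ are $(L_G;1,n)$-estimable;
- $\nabla F$ is $(L_F;1,m)$-estimable;
- $\zeta\mapsto\nabla^2G(\zeta)(\bar v,0)$ is $(L_v;1,n)$-estimable.

To find $y_*=A^{-1}u$, start at $0$ and iterate $y\leftarrow y-(\hat Ay-u)/L_G$. Here $\hat A$ averages $b\ge4\kappa$ freshly sampled Hessian blocks. The error $e=y-y_*$ satisfies

$$\mathbb E\|e^+\|^2\le(1-\tfrac1\kappa)^2\,\mathbb E\|e\|^2+\tfrac1b\mathbb E\|y\|^2\le(1-\tfrac1{2\kappa})\,\mathbb E\|e\|^2+\tfrac2b\|y_*\|^2.$$

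With $b=\Theta(\kappa/\eta^2)$ and (B5), relative error $\eta$ costs $\tilde{\mathcal O}(\kappa^2/\eta^2)$ calls. Alternatively, take $\eta=1/2$ and repeat on exact residuals, at total cost $\tilde{\mathcal O}(n+\kappa^2)$. So $A^{-1}$ is $(1/\mu;\kappa^2,n)$-estimable when $n\ge\kappa^2$. In the large version, applying $A^{-1}$ costs no calls.

**STEP 4: Putting it together.** Feed each tracker the output of the preceding one. Use $\lambda=(L_F+L_v)/L_F$ for $\nabla F$ and $\lambda=1$ for the other maps. Treat the two parts of $\nabla\mathcal L$ as one stage.

At each stage, the tracking error is $\mathcal O(c)$ times the Lipschitz bound on one step of its output. The computed outputs therefore obey the same step bounds up to constants. The Lipschitz constants of $J$, $\nabla\mathcal L$ and $J^\top$ multiply to $\mathcal O(L_\Phi)$. So the final error is $\mathcal O(c)L_\Phi\tau$, which is at most $\sqrt\epsilon/8$ for small $c$.

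Every iterate lies within $\delta$ of its snapshot. Lemma 1 then gives $\|\hat g^t-\nabla\Phi(x^t)\|\le\sqrt\epsilon/4$. A returned point is thus $\epsilon$-stationary. Every other step lowers $\Phi$ by at least

$$\tau\sqrt\epsilon/2-2L_\Phi\tau^2=\epsilon/(32L_\Phi).$$

Hence there are $T\le32L_\Phi\Delta/\epsilon$ steps and at most $1+T\tau/\delta=\mathcal O(\mathcal E)$ snapshots.

A snapshot takes $m$ outer calls and $\tilde{\mathcal O}(n\kappa)$ inner calls, using gradient descent for $y^\star(\bar x)$ and $\bar v$. Reading $A$ takes $np$ more. Lemma 2 now gives the stated counts.

It remains to count bits. With high probability, all stored vectors have polynomially bounded norm. On this range, (1) depends on the snapshot data with a polynomial Lipschitz constant. Each estimate above is a sum of polynomially many terms or comes from a contracting recursion, and the descent bound has constant-factor slack. So inverse-polynomial errors from rounding and from inexact snapshots change only constants. Thus $\tilde{\mathcal O}(1)$ bits per number suffice. ∎

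### C.2 Proof of Theorem 2

Set $r=e^{-22}$, $\ell=\lceil4\beta\rceil$, $q=\lfloor D/4\rfloor$ and $\bar N=\exp(D^{1/4})$. An integer $2\le B\le D^{1/4}$ is chosen in Step 4. Taking $C_*$ large in (2) makes $D$ large.

**STEP 1: A function with many stages in few dimensions.**

Fix a smooth $\omega$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\omega'>0$ on $(0,1)$. Put

$$g(s)=\omega(|s|-1),\qquad\psi(s)=\operatorname{sign}(s)\,\omega(|s|/2-1/4).$$

Both vanish on $[-\frac12,\frac12]$. Also $\psi'\ge0$ everywhere, and $\psi'$ is bounded away from zero on $1\le|s|\le2$. Let $\varphi$ be a positive multiple of $\omega((s+2)/4)$ with $\varphi'\ge2$ on $[-1,1]$.

Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(s)=1-\omega(s-1)$. Put $\Gamma_R(v)=R^2\Gamma(\|v\|/R)$ and $\gamma_R=\nabla\Gamma_R$. Then $\gamma_R$ is $1$-Lipschitz and is the identity on the ball of radius $R$. It satisfies

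$$\min\{\|v\|,R\}\le\|\gamma_R(v)\|\le2R,\qquad\|\nabla^k\gamma_R\|\le CR^{1-k}\quad(k=2,3).$$

*The tree.* Nodes of depth $j\le\ell$ are strings $\nu\in[B]^j$, and leaves have depth $\ell$. The variables are $a\in\mathbb R^q$ and $z=(z_1,\dots,z_\ell)$. Each $z_j$ has $B$ blocks of dimension $q'=\lfloor q/(\ell B)\rfloor$.

A node $\nu i$ of depth $j$ has a *key* $e_{\nu i}$, supported on block $i$ of $z_j$, with independent uniform entries $\pm1/\sqrt{q'}$. Keys of siblings are orthonormal. For a constant $R$ chosen below, let

$$W_j=B^{\ell-j},\qquad R_j=R\sqrt{W_{j-1}},\qquad s_\nu=\langle e_\nu,\gamma_{R_j}(z_j)\rangle/\sqrt{W_j}\quad(|\nu|=j).$$

*Selectors.* Put $\pi_\emptyset=1$ and

$$Y_{\nu i}=g(s_{\nu i})+\sum_{i'<i}\big(1-g(s_{\nu i'})\big),\qquad\pi_{\nu i}=\pi_\nu\,\omega(1-3Y_{\nu i}).$$

Call $\nu$ *active* where $Y_{\nu'}\le1/3$ for all its nonempty prefixes $\nu'$. This closed set contains the support of $\pi_\nu$. For $i<i'$, activity of $\nu i$ forces $g(s_{\nu i})\le1/3$, while activity of $\nu i'$ forces $g(s_{\nu i})\ge2/3$. So nodes of equal depth have disjoint active sets.

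*Gates.* Each leaf $t$ has a *target* $w_t\in\mathbb R^q$, independent of the keys. Its *center* $\hat w_t$ is the nearest point of a fixed maximal $r$-separated subset of $\mathbb R^q$, so $\|\hat w_t-w_t\|\le r$. Define

$$E_t=\omega\Big(3-\frac{\|a-\hat w_t\|}r\Big),\qquad E_\nu=\omega\Big(\frac2B\sum_ig(s_{\nu i})-1\Big)\quad(|\nu|<\ell).$$

*The function.* Let each $f_t$ be smooth and $3$-Lipschitz, with $f_t(a)=\langle w_t,a\rangle$ for $\|a\|\le R/3$. Set

$$H=\Gamma_R(a)+\sum_{j=1}^\ell\Gamma_{R_j}(z_j)-\sum_{j=1}^\ell W_j\Big[\Lambda_j\sum_{|\nu|=j-1}\pi_\nu\sum_i\psi(s_{\nu i})+\sum_{|\nu|=j}\pi_\nu E_\nu\varphi(s_\nu)\Big],\tag{3}$$

$$\Psi=H-\sum_t\pi_tf_t(a).$$

**Lemma 3** *The constants $\Lambda_j$ and $R$ can be chosen, depending only on $\ell$, so that the following hold.*

*(i) $\|\nabla^2H\|\le C$, $\|\nabla H\|\le CB^{\ell/2}$ and $\Psi(0)-\inf\Psi\le CB^\ell$. If all $\|v_t\|\le3$, then $\sum_t\pi_t(z)\langle v_t,\gamma_R(b)\rangle$ and its first three derivatives are bounded by $C$.*

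*(ii) If $\|\nabla\Psi(z,a)\|<r$, then $|s_\nu|\ge2$ for every node of depth one.*

*Proof of (i).* For $W\ge1$, say that $f$ has *scale $W$* if

$$|f|\le C,\qquad\|\nabla f\|\le CW^{-1/2},\qquad\|\nabla^2f\|,\|\nabla^3f\|\le C/W.$$

This property passes to smaller $W$, to products of boundedly many factors, and to composition with $\omega$.

For $|\nu|=j-1$, the map $z_j\mapsto(s_{\nu i})_i$ has first derivative at most $W_j^{-1/2}$. Its second and third derivatives are at most $C/(\sqrt BW_j)$. As functions of $(s_{\nu i})_i$, the averages of $g(s_{\nu i})$ and of $\psi(s_{\nu i})$ have gradient at most $C/\sqrt B$ and higher derivatives at most $C/B$. So these averages have scale $W_{j-1}$.

Since $g'^2\le C\min\{g,1-g\}$, we have $\|\nabla_sY_{\nu i}\|^2\le CY_{\nu i}$. The higher $s$-derivatives of $Y_{\nu i}$ are bounded diagonal tensors. Hence $\omega(1-3Y_{\nu i})$ has scale $W_j$. It follows that $\pi_\nu$, $E_\nu$ and $\varphi(s_\nu)$ have scale $W_{|\nu|}$.

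Locally, each sum over $\nu$ has at most one nonzero term. The two terms at level $j$ in (3) are therefore $W$ times a function of scale $W$, with $W=W_{j-1}$ and $W=W_j$ respectively. This proves the derivative bounds. The gap follows from $\Psi(0)\le0$ and $\Gamma_R(a)-3\|a\|\ge-9/2$ for $R\ge3$. The bounds on values and first derivatives of the level terms do not depend on $R$.

*Proof of (ii).* Apart from $\Gamma_R(a)$, the terms of $\Psi$ have total $a$-gradient at most $C_0-1$, where

$$C_0=\|\varphi\|_\infty\|\omega'\|_\infty/r+4.$$

Take $R\ge3C_0$. Then $\|a\|<C_0$, so $f_t=\langle w_t,\cdot\rangle$ near $a$ and $|f_t(a)|\le3C_0$.

Every level term that depends on $z_j$ has $W\le W_{j-1}$. So, apart from $\Gamma_{R_j}$, the $z_j$-gradient is at most $C_1\sqrt{W_{j-1}}$. Here $C_1$ depends on the $\Lambda$'s but not on $R$. Take $R>C_1+1$. Then $\|z_j\|<R_j$, and each $\gamma_{R_j}$ is locally the identity.

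Suppose $\pi_\nu=1$ and $E_\nu<1$ for a node of depth $j-1<\ell$. We find a child with the same two properties. Let $i$ be the first index with $|s_{\nu i}|<2$, and write $s=s_{\nu i}$. Let $\partial$ be the derivative along $\sqrt{W_j}\,e_{\nu i}$, divided by $W_j$. Then $|\partial\Psi|<1$. This direction leaves the siblings of $\nu i$ unchanged, and terms below other nodes of depth $j-1$ vanish locally.

*Case $1\le|s|<2$.* The $\psi$-term contributes $-\Lambda_j\psi'(s)$ to $\partial\Psi$. The other terms contribute at most $C_2(1+\sum_{j'>j}\Lambda_{j'})$ in absolute value, with $C_2$ independent of $R$ and of the $\Lambda$'s. In particular, the weight $W_{j-1}/W_j=B$ of $E_\nu$ cancels against the factor $2/B$ in its definition. Choose $\Lambda_\ell,\dots,\Lambda_1$ successively large, before choosing $R$. Then $\partial\Psi\le-1$, which excludes this case.

*Case $|s|<1$.* Now $Y_{\nu i}=0$, so $\pi_{\nu i}=1$. Since $g'(s)=0$,

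$$\partial\Psi=s-\Lambda_j\psi'(s)-E_{\nu i}\varphi'(s).$$

If $E_{\nu i}=1$, this is below $-1$. Hence $E_{\nu i}<1$.

If $E_\emptyset<1$, induction gives a leaf with $\pi_t=1$ and $\|a-\hat w_t\|>2r$. There

$$\nabla_a\Psi=a-w_t-\varphi(s_t)\nabla E_t.$$

The gate is radially nonincreasing about $\hat w_t$. So the outward component of this gradient is at least $\|a-\hat w_t\|-r>r$, a contradiction. Thus $E_\emptyset=1$, which is (ii). ∎

**STEP 2: Many leaves must be visited.**

In every instance below, each query and the output determine a point $(z,a)$ by a fixed rescaling. An answer depends on the keys and centers only through the restrictions of $H$ and the $\pi_t$ to an arbitrarily small neighborhood of that point.

A point *uses* $\nu$ if $|s_\nu|\ge1/2$. It *hits* an internal node if at least $B/2$ of its children have $|s|\ge1$. It *hits* a leaf $t$ if $t$ is active and $\|a-\hat w_t\|\le3r$.

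**Lemma 4** *For any algorithm with at most $\bar N$ calls, the following holds with probability $1-o(1)$. If the output uses every node of depth one, then the calls hit at least $T'=\lceil(B/2)^\ell\rceil$ distinct leaves.*

*Proof.* Fix a nonroot node $\nu$. Near a point that neither uses nor hits $\nu$, the functions $g(s_\nu)$, $\psi(s_\nu)$ and $\pi_\nu E_\nu$ all vanish. Replacing $e_\nu$ by $0$ then leaves the answer unchanged.

The true run and the run with $e_\nu=0$ therefore choose the same points, up to and including the first one that uses or hits $\nu$. The second run is independent of $e_\nu$. Also $\|\gamma_{R_j}(z_j)\|/\sqrt{W_j}\le2R\sqrt B$. By Hoeffding's inequality, $\nu$ is used without an earlier hit with probability at most

$$2(\bar N+1)\exp\big(-q'/(32R^2B)\big)\le e^{-c\sqrt D}.$$

There are polynomially many nodes. So with probability $1-o(1)$, every used node was hit earlier. A hit on an internal node uses at least $B/2$ children. Induction on the depth finishes the proof. ∎

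**STEP 3: Each leaf costs order $n$ calls.**

Let $Z_1,\dots,Z_n$ be independent matrices with $q$ columns and independent $\mathcal N(0,1/q)$ entries. Put

$$M=n^{-1/2}\sum_iZ_i,\qquad w_t=M^\top u_t.$$

The $u_t$ are fixed unit vectors. Assume that

$$\text{the Gram matrix of any $k$ of the $u_t$ has at least $3k/4$ eigenvalues}\ \ge1/2.\tag{4}$$

A *budget* means one of the following:

- at most $kn/32$ calls, each returning at most $4q$ linear measurements of one $Z_i$;
- at most $knq$ calls, each returning one arbitrary bit about one $Z_i$.

**Lemma 5** *Let a deterministic adaptive procedure stay within a budget and output $k$ distinct leaves with vectors $a_t$. The probability that $\|a_t-w_t\|\le4r$ for all of them is at most $e^{-4kq}$.*

*Proof.* Condition on the transcript, which fixes the output. Let $U$ have the chosen $u_t$ as columns. Let $V$ collect its left singular vectors with squared singular value at least $1/2$. By (4), $X=M^\top V$ has dimension $h_0\ge3kq/4$. Success forces $X$ into a fixed Frobenius ball of squared radius $32r^2k$.

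We claim that some orthogonal projection of $X$, of dimension $h\ge kq/2$, has conditional density at most $(e^{17}q/2\pi)^{h/2}$.

For linear measurements, (B2) shows that $M$ has covariance $(I-\bar\Pi)/q$, where $\bar\Pi=\frac1n\sum_i\Pi_i$ and $\operatorname{tr}\bar\Pi\le kq/8$. The compression of $\bar\Pi$ to the coordinates of $X$ has at most $kq/4$ eigenvalues above $1/2$. So the covariance of $X$ has at least $kq/2$ eigenvalues of size at least $1/(2q)$. The claim follows.

For bits, the transcripts partition the sample space into at most $2^{knq}$ product sets. Discard those of probability below $e^{-6knq}$. Their total mass is at most $e^{-5kq}$. On any remaining set the $Z_i$ are independent, and

$$\mathsf m(Z_i^\top V)\le e^{\delta_i}(q/2\pi)^{h_0/2},\qquad\sum_i\delta_i\le6knq.$$

The average of $2\delta_i/h_0$ is at most $16$. Now (B4) and Jensen's inequality give the claim with $h=h_0$.

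By (B3), the conditional success probability is at most $(64e^{18}r^2)^{h/2}\le e^{-5kq}$. Adding the discarded mass proves the lemma. ∎

**Lemma 6** *Suppose the answers depend on the $Z_i$ only through budgeted calls and through the centers in $H$. Let an $S$-bit algorithm make at most $\bar N$ calls, with $S\le kq$. Except with probability $e^{-kq}$, every interval of its run that stays within a budget hits fewer than $k$ distinct leaves. For intervals starting at the first call, no memory bound is needed.*

*Proof.* Fix the keys and the random string. Suppose an interval within a budget hits $k$ leaves. Describe it by:

- its starting time and starting state;
- the $k$ times at which it first hits these leaves;
- for each such time, the index of $\hat w_t$ among the points of the separated set within $3r$ of the query's $a$.

By volume comparison, each index has at most $7^q$ values. So there are at most

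$$\bar N^{k+1}2^S7^{kq}\le e^{3kq}$$

descriptions. For an initial interval, the state need not be described.

Each fixed description defines a procedure as in Lemma 5. It restarts the algorithm from the described time and state, and forwards the budgeted calls. The keys determine the active leaf of each query. At a listed time, it decodes that leaf's center and records the query's $a$. For a leaf whose center has not been decoded, it answers with $E_t$ replaced by $0$. It stops at the last listed time. It aborts if the description is inconsistent or the budget is exceeded.

With the correct description, this reproduces the interval, since $\pi_tE_t$ vanishes near any point that does not hit $t$. The recorded vectors are then within $4r$ of their targets. Lemma 5 and a union bound over descriptions finish the proof. ∎

**STEP 4: The bilevel instance.**

*Scaling.* This part is shared with Theorem 3. Let $c_0$ be a small constant. Take any $\theta,\alpha$ with

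$$\frac1{60\sqrt{m+n}}\le\theta\le1,\qquad c_0L_F\le\alpha\le c_0L_F/\theta,$$

and set

$$\sigma=\frac{80\sqrt\epsilon}{r\kappa\alpha\theta},\qquad\eta=\frac{2\alpha\sigma}{C_F},\qquad T_0=\frac{\Delta}{C_3\alpha\theta\sigma^2},\qquad B=\lfloor T_0^{1/\ell}\rfloor.\tag{5}$$

Here $C_3\ge1$ is the gap constant of Lemma 3.

By (2), $\eta\le C\sqrt{(m+n)\epsilon}/C_F$ is as small as we wish, and $T_0$ is as large as we wish. Also $T_0\le L_\Phi\Delta/\epsilon$. Thus $B\le D^{1/4}$ and

$$T'\ge c\,\kappa^2\alpha\theta\Delta/\epsilon.\tag{6}$$

For a function $f$, write $f^\sigma=f(\cdot/\sigma)$. By Lemma 3, $\alpha\theta\sigma^2H^\sigma$ has Hessian norm at most $Cc_0L_F\le L_F/2$. Its gradient norm is at most $C\sqrt{\alpha\theta\Delta}\le C_F/4$.

The inner variable is $y=(z,a,b,o)$, with $b\in\mathbb R^q$ and $o\in\mathbb R$. The outer variable is $x=(x_z,x_a)$. Pad both with extra coordinates as needed. Put $v=(z,a)$ and

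$$G_0=\tfrac{5\mu}2\|y\|^2-\tfrac{L_G}4\big(\langle x_z,z\rangle+\langle x_a,a\rangle\big).$$

Let $v(x)$ be the $v$-part of $y^\star(x)$. Each instance will satisfy

$$\Phi(x)=\alpha\theta\sigma^2\Psi^\sigma(v(x)),\quad v(0)=0,\quad\sigma_{\min}\Big(\frac{\partial v}{\partial(x_z,x_a)}\Big)\ge\frac\kappa{40},\quad\Big\|z(x)-\frac{\kappa x_z}{20}\Big\|\le\sigma.\tag{7}$$

Then the initial gap is at most $\Delta$. At an $\epsilon$-stationary $x$ we have $\|\nabla\Psi\|\le r/2$, so Lemma 3(ii) applies.

Associate with a query the point $v/\sigma$, and with the output the point $\kappa(x_z,x_a)/(20\sigma)$. Each $s_\nu$ is $1$-Lipschitz. So an $\epsilon$-stationary output uses every node of depth one, and Lemma 4 applies.

*The vectors $u_t$.* We use the construction of DeVore (2007). Take a prime $\mathfrak p\in[\sqrt q/2,\sqrt q]$. Read a leaf as the coefficient list of a polynomial of degree below $\ell$ over $\mathbb F_{\mathfrak p}$. Let $u_t\in\mathbb R^q$ be the normalized indicator of its graph.

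Distinct vectors have inner product at most $2\ell/\sqrt q$. A Gram matrix of $k$ of them is thus within squared Frobenius distance $4k^2\ell^2/q$ of the identity. Hence (4) holds for all $k\le q/(64\ell^2)$.

*The components.* Let the $Z_i$ be $q\times q$. By (B1), all $Z_i$ and $M$ have norm at most $3$ with probability $1-o(1)$. We verify the assumptions on this event. Set

$$\theta=\tfrac1{60}\min\{1,\kappa/\sqrt n\},\qquad\alpha=c_0\min\big\{\max\{L_F,L_v\},\,L_F/\theta\big\},$$

$$P(z,b)=\sum_t\pi_t(z)\langle u_t,\gamma_R(b)\rangle.$$

**If $L_v\le L_F$**, define

$$G_i=G_0-5\mu\theta\sqrt n\,\langle b,Z_ia\rangle,\qquad F_j=\alpha\sigma^2(\theta H^\sigma-P^\sigma).\tag{8}$$

Then $\|\nabla^2G_i\|\le5\mu+L_G/2\le L_G-\mu$, and $G$ is $4\mu$-strongly convex in $y$. Its minimizer satisfies

$$z=\kappa x_z/20,\qquad b=\theta Ma,\qquad(I-\theta^2M^\top M)a=\kappa x_a/20.$$

So (7) holds with $f_t(a)=\theta^{-1}\langle u_t,\gamma_R(\theta Ma)\rangle$. Here $\alpha=c_0L_F$. The term $\alpha\sigma^2P^\sigma$ thus has Hessian norm at most $L_F/2$ and gradient norm at most $C\eta C_F\le C_F/2$. Assumptions 1–3 follow.

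**If $L_v>L_F$**, move $P$ into the inner problem. Let $\chi=1-g$. In the $G_i$ of (8), replace the term $\frac{5\mu}2o^2$ by

$$\tfrac{5\mu}2\big(o-\eta\sigma\chi(o/\sigma)P^\sigma(z,b)\big)^2,$$

and take

$$F_j=\alpha\theta\sigma^2H^\sigma-C_Fo/2.\tag{9}$$

The change in $G_i$ has the form $\mu\sigma^2f^\sigma$, where the first three derivatives of $f$ are at most $C\eta$. Its Hessian norm is at most $C\mu\eta\le\mu$. Its third derivative is at most $C\mu\alpha/C_F\le L_H$, because $\alpha\le c_0L_v$. So Assumptions 1 and 2 hold, and $\|\nabla F\|\le C_F$.

The square vanishes at $o=\eta\sigma P^\sigma$, where $\chi=1$. The minimizing $(z,a,b)$ is therefore unchanged, and $C_Fo/2=\alpha\sigma^2P^\sigma$. Again (7) holds.

**STEP 5: Putting it together.**

An inner call depends on $Z_i$ through at most four products of $Z_i$ or $Z_i^\top$ with known vectors. These are $4q$ linear measurements. Outer calls depend on the matrices only through the centers. So Lemma 6 applies. Take

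$$k=\min\{T',\lfloor q/(64\ell^2)\rfloor\},\qquad Q=\lfloor kn/32\rfloor,\qquad j=\lfloor T'/k\rfloor.$$

If $k<T'$, then $S\le cD^2$ implies $S\le kq$. If $k=T'$, then $j=1$ and only an initial interval is needed, so memory may be unlimited. This second case occurs whenever $D\ge CL_\Phi\Delta/\epsilon$.

A run with at most $jQ$ inner calls splits into $j$ intervals within the budget. With probability $1-o(1)$, it hits fewer than $jk\le T'$ leaves. By Lemma 4, it then fails, except with probability $o(1)$. Averaging over the instances that satisfy the assumptions gives one on which it fails with probability above $1/2$.

Finally, by (6),

$$jQ\ge\frac{nT'}{128}\ge\frac{c\,n\kappa^2\alpha\theta\Delta}\epsilon\ge c'\min\{\sqrt n\,\kappa L_\Phi,\ n\kappa^2L_F\}\frac\Delta\epsilon.\qquad∎$$

### C.3 Proof of Theorem 3

Let $n'=m$ in part (a) and $n'=n$ in part (b). Use Step 3 with $n'$ matrices, each having one row per leaf. Let the $u_t$ be the standard basis vectors, so that (4) holds for every $k$. By (B1), all rows of the $Z_i$ and of $M$ have norm at most $3$ with probability $1-o(1)$. Put

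$$\theta=1/\sqrt{n'},\qquad P_i(z,a)=\sum_t\pi_t(z)\langle Z_i^\top u_t,\gamma_R(a)\rangle,\qquad f_t(a)=\langle w_t,\gamma_R(a)\rangle.$$

The average of the $P_i$ is $\bar P=\theta\sum_t\pi_tf_t$. Use the scaling (5).

**(a)** Take $\alpha=c_0L_F$ and

$$G_i=G_0,\qquad F_j=\alpha\sigma^2(\theta H^\sigma-P_j^\sigma).$$

Then $v(x)=\kappa(x_z,x_a)/20$. The assumptions and (7) hold as for (8).

**(b)** Take $\alpha=c_0\min\{L_v,L_F/\theta\}$, define $F_j$ by (9), and let

$$G_i=G_0-5\mu\eta\sigma\,o\,\chi(o/\sigma)P_i^\sigma(v).$$

The added term again has the form $\mu\sigma^2f^\sigma$ with derivatives of $f$ at most $C\eta$. So the smoothness and convexity bounds hold as before. The inner optimality conditions are solved by

$$o=\eta\sigma\bar P(v/\sigma),\qquad v-\eta^2\sigma(\bar P\nabla\bar P)(v/\sigma)=\kappa(x_z,x_a)/20.$$

The left side of the second equation fixes $0$. It differs from the identity by at most $C\eta^2\sigma$ in value and $C\eta^2$ in derivative. It is therefore a diffeomorphism, and (7) follows.

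In both parts, a call of the counted type reveals at most one row of one $Z_i$, namely the row of the active leaf. Apply Lemma 6 to the initial interval with $k=T'$. Together with Lemma 4, it shows that algorithms with unlimited memory need $\lfloor n'T'/32\rfloor$ such calls. Substituting (6) gives both bounds. ∎

### C.4 Proofs of the Corollaries

**Corollary 1.** The hypotheses imply (2) with exponent $2\beta$. Since $n\ge\kappa^4$, Theorems 2 and 3 give the stated lower bounds. In Theorem 1, $\mathcal E=\mathcal O(\kappa^{5/2}\epsilon^{-3/4})$. The condition $\epsilon^{-1/4}\ge D\sqrt{(m+n)\kappa}$ gives

$$m\mathcal E=\mathcal O(\sqrt m\,\kappa^2/\epsilon),\qquad n(\kappa+p)\mathcal E=\mathcal O(\sqrt n\,\kappa^3/\epsilon).$$

So the upper bounds match. ∎

**Corollary 2.** The bound on inner calls is Theorem 2 with $L_v=0$.

For the federated bound, use instance (8). There $G_i$ is determined by $Z_i$ and contains no keys or centers, so Lemma 4 still holds. Repeat Step 5 with the one-bit budget $Q=knq$. This gives

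$$jQ\ge nqT'/2\ge cD\sqrt n\,\kappa^3L_F\Delta/\epsilon.$$

For the upper bound, $np$ calls at the origin reveal $\nabla_yG(0)$ and all $y$-rows of the constant Hessian. Once these are stored, the snapshot, $J$ and $\nabla\mathcal L-\nabla F$ need no further inner calls. Algorithm 1 then runs on outer calls alone. ∎
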